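# Locally-Weighted Gibbs Samplers That Reach the Conductance Bound up to Logarithms in Fixed Dimension d ≥ 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gibbs samplers that select the coordinate to update with state-dependent probabilities, and use no accept-reject step and no auxiliary variable. Let $\Phi$ be the conductance of the uniform random scan. For every $L$-Lipschitz density bounded below by $1/L$ on a cube of fixed dimension $d\ge4$, we prove that the best such sampler that preserves the target exactly has mixing time $1/\Phi$, up to a power of $\log L$. A version for typical starting points covers noise vanishing distributions $Z+\sigma\zeta$. Under regularity and transversality assumptions, the optimal time is then $\sigma^{-1}$ up to logarithms. Every state-independent scan and every Metropolis-corrected weight function needs time of order at least $\sigma^{-2}$. The restriction on the dimension is necessary: in dimensions two and three there are targets for which all weights that preserve the target need order $\Phi^{-6/5}$ steps or more. Our weights are built from global information on the target, so the upper bounds are existence results.

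## 1 Introduction

The running time of a Markov chain Monte Carlo method is limited by two different things. The first is the presence of bottlenecks: a chain with conductance $\Phi$ needs order $1/\Phi$ steps. The second is diffusive motion. A reversible chain may need order $1/\Phi^2$ steps, the other end of Cheeger's inequality [12]. The usual remedies for diffusive motion change the updates or add a momentum variable.

Diffusive motion is typical of noise vanishing distributions, the laws of $Z+\sigma\zeta$ where $Z$ lives on a low-dimensional set and $\sigma$ is small. For these, Maire and Vandekerkhove [13] proposed to keep a given family of kernels $P_1,\dots,P_n$ and to select among them with probabilities $\varpi_i(x)$ that depend on the current state. The resulting kernel

$$P_\varpi(x,\cdot)=\sum_i\varpi_i(x)P_i(x,\cdot)$$

generally has the wrong stationary distribution. They therefore accept a move from $x$ to $x'$ with probability $1\wedge\varpi_i(x')/\varpi_i(x)$, which gives a reversible kernel $P^*_\varpi$. They ask how the best state-dependent weights compare with the best constant weights, and they prove a gain of $d/2$ on a noise-free example.

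We show that state-dependent selection can gain much more than a factor depending on $d$, provided that the correction is dropped.

**Example 1.** Let $Z$ be uniform on the main diagonal of $[0,1]^4$, let $\zeta$ be standard Gaussian, and let $P_1,\dots,P_4$ be the Gibbs kernels of $Z+\sigma\zeta$. Each update moves the state by order $\sigma$. A random scan needs order $\sigma^{-2}$ steps to travel along the diagonal, and no systematic scan or corrected kernel $P^*_\varpi$ does better. By Theorem 4 below, there are weights for which the uncorrected kernel $P_\varpi$ preserves the target exactly and converges from a typical point in $\sigma^{-1}$ steps, up to logarithms.

The mechanism is as follows. Updating a coordinate more often when it lies below its conditional mean produces a drift. Two opposite drifts can be arranged to cancel at equilibrium, but the chain must remember which one it is following. This information can be kept in low-order digits of the state. Each update erases the digits of one coordinate, so we protect the information by a majority vote among three coordinates.

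Theorems 1 and 2 show that this removes the square from Cheeger's inequality, up to logarithms, for general classes of targets in fixed dimension $d\ge4$. No convexity is assumed. Theorem 3 shows that the same is impossible with two or three coordinates.

**Notation.** The target $\pi$ has a density $p$ on $\mathbb R^d$. The Gibbs kernel $P_i$ redraws $x_i$ from $\pi(\cdot\mid x_{-i})$ and acts on $L^2(\pi)$ as an orthogonal projection. A *weight function* is a measurable map $\varpi$ into the probability vectors on $\{1,\dots,d\}$. The conductance of the uniform random scan is

$$\Phi=\inf_{0<\pi(A)<1}\frac{Q(A)}{\pi(A)\pi(A^c)},\qquad Q(A)=\frac1d\sum_i\int_AP_i(x,A^c)\,\pi(dx)=\frac1d\sum_i\|\mathbf 1_A-P_i\mathbf 1_A\|_2^2 .$$

It satisfies $\Phi\le1$. We write $\|\cdot\|$ for total variation distance, and set

$$t_{\rm mix}(P)=\min\Big\{t:\sup_x\|P^t(x,\cdot)-\pi\|\le\tfrac14\Big\},\qquad \mathsf{TV}_t(P)=\int\|P^t(x,\cdot)-\pi\|\,\pi(dx).$$

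The second quantity is the distance between $\pi\otimes\pi$ and the law of $(X_0,X_t)$ when $X_0\sim\pi$. It is nonincreasing in $t$ when $\pi P=\pi$.

A *histogram* is a nonnegative function that is constant on the cells $h(y+[0,1)^d)$, $y\in\mathbb Z^d$, for some $h>0$, and is positive on finitely many of them. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

## 2 Related work

Our work touches on the design of scans, on non-reversible acceleration, and on flows in graphs.

Constant selection probabilities are optimized in [5, 14], and scan orders are compared in [8]. State-dependent choices are usually corrected, either by an accept-reject step [13, 17] or by importance weights [18]. The risks of adapting the selection probabilities without correction are discussed in [11].

Diaconis, Holmes and Neal [6] accelerated the walk on a path by running two copies of it in opposite directions. The closest result to ours is that of Chen, Lovász and Pak [4]. For a finite chain, they showed that no lifting mixes in less than order $1/\Phi$ steps, and that some lifting mixes in $O(\log(1/\pi_{\min})/\Phi)$ steps. See [9] for smaller liftings and [15] for continuous spaces. These constructions enlarge the state space and prescribe new transitions. Over-relaxation [1] and the recent sampler of [2] also depart from the plain Gibbs sampler. Here both the state space and the kernels are fixed.

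The lifting of [4] labels the paths of a multicommodity flow. Such labels are too large for our purpose, because writing one of $M$ symbols by redrawing a coordinate takes about $M$ attempts. We need only polylogarithmically many labels, which we obtain from the cut-matching game of Khandekar, Rao and Vazirani [10]. We also borrow the idea of adding a circulation to a reversible kernel from [16, 3].

## 3 Balanced aggregation

Call a weight function $\varpi$ *balanced* if $\pi P_\varpi=\pi$. A transition of $P_\varpi$ is as follows.

> **Algorithm 1.** Given $X_t=x$:
> 1. draw $I\sim\varpi(x)$;
> 2. draw $X_{t+1}\sim P_I(x,\cdot)$.

**Proposition 1.** *A weight function is balanced if and only if $\sum_iP_i\varpi_i=1$ holds $\pi$-almost everywhere.*

*Proof.* Each $P_i$ is self-adjoint. Hence, for bounded $f$,
$$\int P_\varpi f\,d\pi=\sum_i\int\varpi_i\,P_if\,d\pi=\int f\sum_iP_i\varpi_i\,d\pi.\qquad\square$$

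**Remark 1.** Let $(c_i)$ be a weight function such that $c_i$ does not depend on $x_i$. Suppose that
$$\sum_iJ_i=0,\qquad P_iJ_i=0,\qquad |J_i|\le c_i .$$
Then $\varpi_i=c_i+J_i$ is a weight function, and it is balanced because $P_i\varpi_i=c_i$. All our weights have this form.

## 4 The best weight function

**Theorem 1.** *Let $d\ge4$ and $L\ge2$. Let $p$ be a density on $[0,1)^d$ that is at least $1/L$ and is $L$-Lipschitz for the maximum norm. Then*
$$\frac1{4d\,\Phi}\ \le\ \inf_{\varpi\text{ balanced}}t_{\rm mix}(P_\varpi)\ \le\ \frac{C\,d^{16}\log^{14}(dL)}{\Phi}.$$

**Remark 2.** The proof of the lower bound also applies to selection rules that use the whole past, as long as $X_0\sim\pi$ implies $X_t\sim\pi$ for all $t$. In the setting of Theorem 1, with $d$ fixed, such rules gain at most logarithmic factors over Algorithm 1.

The next result allows unbounded supports and densities that vanish.

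**Theorem 2.** *Let $d\ge4$, $\Phi>0$ and $0<\eta<1$. Suppose that $p$ dominates a histogram with $N$ positive cells and mass at least $1-\eta$. Put $H=\log(dN/\eta)$. There is a balanced $\varpi$ such that*
$$\mathsf{TV}_t(P_\varpi)\le\frac{C\,d^3H^{14}\,\eta}{\Phi^2}\qquad\text{for all }t\ge\frac{C\,d^2H^{14}}{\Phi}.$$

The histogram affects only the bound on the speed. The stationary distribution is exactly $\pi$.

**Theorem 3.** *Let $d\in\{2,3\}$, and let $\pi$ be uniform on $\bigcup_{k=1}^m[2k,2k+3)^d$, with $m$ sufficiently large. Then $\Phi\ge c/m$, but for every balanced $\varpi$,*
$$\mathsf{TV}_t(P_\varpi)\le\tfrac14\quad\Longrightarrow\quad t\ge c\,m^{6/5}.$$

This target is itself a histogram with $O(m)$ cells. The conclusion of Theorem 2, with $\eta=m^{-3}$, would give convergence in $O(m\log^{14}m)$ steps. Four is therefore the smallest dimension $d\ge2$ in which Theorem 2 holds.

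## 5 Noise vanishing distributions

Let $\pi_\sigma$ be the law of $Z+\sigma\zeta$, where $Z$ and $\zeta$ are independent. In this section and in its proof, constants may depend on $d$ and on the laws of $Z$ and $\zeta$, but not on $\sigma$. Consider the following assumptions.

- **(A1)** $Z$ is bounded, and $\mathbb E|g(Z)-\mathbb Eg(Z)|\le C\,\mathbb E|\nabla g|(Z)$ for all Lipschitz $g$. Here $|\nabla g|$ is the local Lipschitz constant.
- **(A2)** The coordinates of $\zeta$ are independent, with finite variances and densities of bounded variation.
- **(A3)** For some $l$, the variable $Z_l$ has no atoms and equals $F(Z_{-l})$ for a Lipschitz function $F$.

Assumption (A1) holds when $Z$ has a density bounded above and below on a compact connected smooth submanifold. Assumption (A2) covers Gaussian and uniform noise. Assumption (A3) is needed only for the lower bounds. It prevents a single update of coordinate $l$ from making a long move along the support of $Z$.

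**Theorem 4.** *Let $d\ge4$, assume (A1) and (A2), and let $\sigma\downarrow0$.*

1. *There are balanced weights $\varpi^\sigma$ and times $t_\sigma=O(\sigma^{-1}\log^{14}(1/\sigma))$ such that $\mathsf{TV}_{t_\sigma}(P_{\varpi^\sigma})\to0$.*
2. *If (A3) also holds and $t=o(\sigma^{-1})$, then $\mathsf{TV}_t\to1$ for every choice of balanced weights.*
3. *If (A3) also holds and $t=o(\sigma^{-2})$, then $\mathsf{TV}_t\to1$ for the corrected kernel $P^*_\varpi$, whatever the weights. The same is true of every deterministic or random order of Gibbs updates chosen independently of the state.*

The proofs of Theorems 1–4 are in Section 8.

## 6 Construction of the selection probabilities

Let $d\ge4$, and let $\tilde p\le p$ be a nonzero histogram. Let $\mathsf S\subset\mathbb Z^d$ index its positive cells. Let $\nu$ be the distribution on $\mathsf S$ proportional to their masses, and let $G_1,\dots,G_d$ be the Gibbs kernels of $\nu$.

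Fix a lower bound $\phi\in(0,1]$ on the conductance of $\nu$, and a number $H\ge\log(d/\min\nu)$. Set
$$K=\lceil128H^2\rceil,\qquad\rho=\frac\phi{2d},\qquad s=\Big\lceil\frac{C_0K^3H}\rho\Big\rceil,\qquad r=\frac1{2s},$$
where $C_0$ is the absolute constant of Lemma 2.

**Digits.** Divide each grid interval on the first three axes into $2K$ equal parts, labelled by $\mathsf B=\{\pm1,\dots,\pm K\}$. A point $x$ then has a cell $y$ and digits $b\in\mathsf B^3$. Under the normalized histogram, $(y,b)$ has law $\bar\nu=\nu\otimes\mathrm{Unif}(\mathsf B^3)$.

For $i\le3$, let $E_i$ average over $b_i$. For $i\ge4$, let $E_i$ be the identity. A Gibbs update of the histogram acts on $(y,b)$ as $\bar G_i=G_iE_i$.

For $1\le k\le K$, let $\mathsf R_k$ be the set of $b$ with at least two digits of modulus $k$. Let $\mathsf R_0$ be the set of $b$ with three distinct moduli. These sets partition $\mathsf B^3$, and
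$$8K\le|\mathsf R_k|=24K-16\le24K,\qquad |\mathsf R_0|\ge\tfrac12|\mathsf B^3|.\tag{1}$$

**The reversible part.** For $i\le3$, let $\beta,\beta'$ be the two digits other than $b_i$, and put
$$c_i(b)=\begin{cases}1/d&\text{if }\beta=\beta',\\ \rho&\text{if }\beta=-\beta',\\0&\text{otherwise.}\end{cases}$$
For $i\ge5$, put $c_i=d^{-1}\mathbf 1\{b_1=b_2=b_3\}$. The fourth coordinate receives the remaining probability, $c_4=1-\sum_{i\ne4}c_i\ge1/d$.

**The circulation.** Take functions $\psi_1,\dots,\psi_K:\mathsf S\to[-1,1]$ with $\nu$-mean zero. They will be chosen in Lemma 3. Lemma 1 provides functions $j_i^k$ on $\mathsf S$ with
$$G_ij_i^k=0,\qquad\sum_ij_i^k=\psi_k,\qquad|j_i^k|\le1/\phi.$$
On $\mathsf B^3$, define
$$\chi_1^k=\mathbf 1_{(k,k,k)}-\mathbf 1_{(-k,k,k)},\quad\chi_2^k=\mathbf 1_{(-k,k,k)}-\mathbf 1_{(-k,-k,k)},\quad\chi_3^k=\mathbf 1_{(-k,-k,k)}-\mathbf 1_{(-k,-k,-k)}.$$
Put $\chi_i^k=0$ for $i\ge4$, and let $\chi^k=\sum_i\chi_i^k=\mathbf 1_{(k,k,k)}-\mathbf 1_{(-k,-k,-k)}$. Set
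$$J_i(y,b)=\rho\sum_{k=1}^K\big[j_i^k(y)\chi^k(b)-\psi_k(y)\chi_i^k(b)\big].$$

Then $\sum_iJ_i=0$. Also $\bar G_iJ_i=0$, because $G_ij_i^k=0$ and $E_i\chi_i^k=0$.

Moreover $|J_i|\le c_i$. Indeed, for $i=2$ and $b=(-k,\pm k,k)$ we have $|J_2|\le\rho=c_2$. In every other case with $J_i\ne0$, we have $c_i\ge1/d$ and $|J_i|\le\rho/\phi+\rho\le1/d$.

As in Remark 1, the kernels
$$U=\sum_iu_i\bar G_i\quad(u_i=c_i+J_i),\qquad W=(1-r)U+\frac rd\sum_i\bar G_i$$
preserve $\bar\nu$. The kernel $U$ redraws a digit only when the other two have the same modulus. It therefore preserves each set $\mathsf S\times\mathsf R_k$. For $k\ge1$, its restriction to that set involves only $\psi_k$ and $j^k$. On $\mathsf S\times\mathsf R_0$ it equals $\bar G_4$.

**The weights.** Define
$$\varpi_i(x)=\frac rd+(1-r)\Big(c_i(b)+\frac{\tilde p(x)}{p(x)}J_i(y,b)\Big),\tag{2}$$
where the last term is zero when $\tilde p(x)=0$. Since $\int\tilde pJ_i\,dx_i=0$, Remark 1 shows that $\varpi$ is balanced for $\pi$ itself.

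**Proposition 2.** *Put $\kappa=1-\tilde p/p$ on $\{p>0\}$. There are an absolute constant $C_1$ and a choice of $\psi_1,\dots,\psi_K$ such that, with $T=\lceil C_1d^2H^{14}/\phi\rceil$, the weights (2) satisfy*
$$\mathsf{TV}_T(P_\varpi)\le e^{-H}+2dT\int\kappa\,d\pi.$$
*If $\kappa\le\eta<1$ on $\{p>0\}$, then $\|P_\varpi^T(x,\cdot)-\pi\|\le e^{-H}+2dT\eta$ for every $x$ in that set.*

## 7 Conclusion

With at least four coordinates, the choice of which coordinate to update is enough to remove diffusive behaviour from the Gibbs sampler. For the noise vanishing distributions satisfying (A1)–(A3), it lowers the time to $\sigma^{-1}$ up to logarithms, and no balanced weights do better. The accept-reject correction rules out this gain, whatever the weights.

Several limitations remain. Computing the weights requires solving flow problems on a discretization of the target, so we do not obtain a practical algorithm. The exponents of $d$ and of the logarithm are large, and the bounds are informative mainly when $1/\Phi$ is large compared with $d$. It would be useful to know when balanced weights with a similar gain can be computed from local information.

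## 8 Supplementary Material

### 8.1 Proof of Proposition 2

Choose the $\psi_k$ by Lemma 3. Let $\tilde\pi$ be the normalized histogram and $\tilde P_i$ its Gibbs kernels. Let $\tilde P$ be their aggregation with weights $r/d+(1-r)u_i$. This kernel preserves $\tilde\pi$, and under it $(y,b)$ is a Markov chain with kernel $W$.

By Lemma 4, for every state $z$,
$$\|W^T(z,\cdot)-\bar\nu\|\le\bar\nu(z)^{-1/2}\exp\Big(-\frac{\lfloor T/2s\rfloor}{906\,dK^3}\Big).$$
We have $\log(1/\bar\nu(z))\le CH$ and $dK^3sH\le Cd^2H^{14}/\phi$. For $C_1$ large, the right side is at most $e^{-H}/2$.

It remains to consider the position of $x$ within the small box specified by $(y,b)$. The weights of $\tilde P$ do not depend on this position, and each update redraws one of its coordinates uniformly and independently. Once every coordinate has been selected, the position is uniform and independent of $(y,b)$. The probability that some coordinate has not been selected by time $T$ is at most $de^{-Tr/d}\le e^{-H}/2$. Thus
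$$\|\tilde P^T(x,\cdot)-\tilde\pi\|\le e^{-H}\qquad\text{whenever }\tilde p(x)>0.$$

We now compare $\tilde P$ with $P_\varpi$. Their selection distributions at $x$ differ by at most $\kappa(x)$. Also $P_i(x,\cdot)\ge(1-P_i\kappa(x))\tilde P_i(x,\cdot)$. Hence
$$\|P_\varpi(x,\cdot)-\tilde P(x,\cdot)\|\le\kappa(x)+\sum_iP_i\kappa(x).$$

Put $\bar\kappa=\int\kappa\,d\pi$. The integral of the right side against the $\tilde P$-invariant measure $\tilde p\,dx\le\pi$ is at most $(d+1)\bar\kappa$. Coupling the two chains for $T$ steps therefore costs at most $(d+1)T\bar\kappa$. The remaining initial mass is $\bar\kappa$, and $\|\tilde\pi-\pi\|\le\bar\kappa$. Since $(d+1)T+2\le2dT$, the first claim follows.

For the second claim, use instead the pointwise bound $(d+1)\eta$ on the one-step error. $\square$

### 8.2 Proof of Theorem 1

*Lower bound.* Let $t=t_{\rm mix}(P_\varpi)$, $X_0\sim\pi$ and $\pi(A)\le1/2$. Since $\varpi_i\le1$, each step leaves $A$ with probability at most $dQ(A)$. Hence
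$$\pi(A)/4\le\mathbb P(X_0\in A,\ X_t\notin A)\le t\,d\,Q(A),$$
which gives $t\ge1/(4d\Phi)$.

*Upper bound.* We have
$$Q(A)=\frac1d\sum_i\inf_g\int(\mathbf 1_A-g(x_{-i}))^2\,d\pi,\qquad\pi(A)\pi(A^c)=\inf_{a\in\mathbb R}\int(\mathbf 1_A-a)^2\,d\pi .$$
Both expressions on the right are increasing and homogeneous in the measure. If the ratio of two densities lies in $[a_1,a_2]$, their conductances therefore differ by a factor of at most $a_2/a_1$.

The uniform distribution has conductance at least $1/d$, by the Efron–Stein inequality. Since $1/L\le p\le2L$, we get $\Phi\ge1/(2dL^2)$.

Use a grid of side $1/n$, where $n=\lceil(dL)^a\rceil$ and $a\ge3$. Let $\tilde p$ be the infimum of $p$ on each cell. Then $\kappa\le\eta:=L^2/n\le1/2$. We may apply Proposition 2 with
$$\phi=\Phi/2,\qquad H=\log(dLn^d)\le3ad\log(dL).$$
This gives $T\le Ca^{14}d^{16}\log^{14}(dL)/\Phi$ and $2dT\eta\le Ca^{14}(dL)^{33-a}$. For a large absolute constant $a$, we have $e^{-H}+2dT\eta\le1/4$. $\square$

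### 8.3 Proof of Theorem 2

If $\eta>\Phi/96$, the bound is trivial. Otherwise Lemma 5 gives a histogram to which Proposition 2 applies, with $\phi=\Phi/16$, the given $H$, and $\int\kappa\,d\pi\le18\eta/\Phi$. Since $e^{-H}\le\eta$ and $\mathsf{TV}_t$ is nonincreasing, the result follows. $\square$

### 8.4 Proof of Theorem 3

Write $V_k=[2k,2k+3)^d$.

*Conductance.* For a set $A$, let $a_k=|A\cap V_k|/|V_k|$. The Efron–Stein inequality on each box gives $Q(A)\ge(c/m)\sum_ka_k(1-a_k)$. If all $a_k$ lie on one side of $1/2$, this is at least $c\min(\pi(A),\pi(A^c))$. Otherwise two consecutive values lie on opposite sides. Their boxes share a unit cube, so one of the two values belongs to $[c,1-c]$. In both cases $Q(A)\ge(c/m)\pi(A)\pi(A^c)$.

For the lower bound on $t$, we show that a trajectory moving right and one moving left cannot keep separate memories.

*Step 1: capacity.* Run the stationary chain in two-sided time. Between consecutive points, insert the axis-parallel line used by the update. This gives a Markov chain that alternates between points and lines, with two half-steps per step.

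Put $c_i=P_i\varpi_i$. For a line $\ell$ in direction $i$, let $c(\ell)$ be the value of $c_i$ on $\ell$. We measure lines in each direction by Lebesgue measure on their fixed coordinates. The line used at a given step then has density at most $Cc(\ell)/m$.

Let the *gate* $\Gamma_k$ be the set of lines meeting both $V_{k-1}$ and $V_k$. The indices of successive gates visited differ by at most one. Take $a=\lceil2m/5\rceil$ and $b=\lfloor3m/5\rfloor$.

Let $\mathcal C$ be the expected number of crossings from $\Gamma_a$ to $\Gamma_b$ per step. By stationarity, crossings in the other direction have the same rate. Two independent points of law $\pi$ lie in opposite outer portions of the support with probability $8/25-o(1)$. Hence $\mathsf{TV}_t\le1/4$ implies
$$1/20\le2t\,\mathcal C.\tag{3}$$

On points and lines, let $g$ be the probability of reaching $\Gamma_b$ before $\Gamma_a$. We use standard capacity identities (compare [7]), which we derive here. The conditional mean increment of $g$ vanishes outside these two gates. Its expectation per step is $\mathcal C$ on $\Gamma_a$, and hence $-\mathcal C$ on $\Gamma_b$.

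The mean increment of $g^2$ per step is zero. It follows that the squared increments of $g$ over the two half-steps have total expectation $2\mathcal C$. We can therefore fix $k$, with $a<k<b-1$, such that the half-steps whose point lies in $V_{k-1}\cup V_k\cup V_{k+1}$ contribute an amount
$$\mathcal E\le C\,\mathcal C/m.$$

*Step 2: passages.* Cut the trajectory at its visits to gates. Call a piece from $\Gamma_k$ to $\Gamma_{k+1}$ an upward passage, and a piece from $\Gamma_{k+1}$ to $\Gamma_k$ a downward passage. Both kinds have the same rate $\lambda\le C/m$. Let $\mathbb P^+$ and $\mathbb P^-$ be the laws of a passage of each kind, conditionally on its starting at a given step.

Let $\xi$ be the indicator that the last gate visited has index greater than $k$. It equals $0$ on $\Gamma_a$ and $1$ on $\Gamma_b$, and it changes exactly at the ends of passages. The mean increment of $\xi g$ per step is zero, so
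$$\mathcal C=\lambda\big(\mathbb E^+g(\text{end})-\mathbb E^-g(\text{end})\big).\tag{4}$$
In particular $\lambda\ge\mathcal C$. Put $\gamma=m\mathcal C$. We need three estimates.

First, $g$ is a martingale along a piece started from $\Gamma_k\cup\Gamma_{k+1}$, and such a piece stays in the three boxes above. Doob's inequality and stationarity give
$$\mathbb E^\pm(\operatorname{osc}g)^2\le16\,\mathcal E/\lambda\le C/m,\tag{5}$$
where the oscillation is taken along the passage.

Second, for any set $\mathcal L$ of lines meeting $V_k$,
$$\mathbb P^\pm(\text{the passage uses a line of }\mathcal L)\le\frac C\gamma\int_{\mathcal L}c(\ell)\,d\ell.\tag{6}$$
Thus any line selected from a passage has density at most $C/\gamma$. Also, a passage uses a line with $c(\ell)<\delta$ with probability at most $C\delta/\gamma$.

Third, let $\ell_i(x)$ be the line through $x$ in direction $i$, and put $e(x)=\sum_ic_i(x)(g(x)-g(\ell_i(x)))^2$. The half-steps from lines to points give
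$$\int_{V_k}e(x)\,dx\le Cm\,\mathcal E\le C\gamma/m.\tag{7}$$

*Step 3: joining two passages.* Every passage uses every direction, counting its first and last lines. Otherwise one coordinate would stay fixed, and would lie in both $[2k,2k+1)$ and $[2k+2,2k+3)$. Take an upward passage and an independent downward passage.

If $d=2$, a horizontal line of the first meets a vertical line of the second at a point of $V_k$. By (6), this point has density at most $C/\gamma^2$.

Now let $d=3$. By Proposition 1, $c_1+c_2+c_3=1$ almost everywhere on the product set $V_k$. Averaging this identity over $x_j$ shows that, for $\{i,j,l\}=\{1,2,3\}$,
$$c_j(x_i,x_l)=\alpha(x_i)+\beta(x_l)\quad\text{almost everywhere.}$$
Since $c_j\ge0$, we may shift a constant between the two terms so that $\alpha,\beta\ge0$.

After deleting immediate repetitions, the upward passage contains three consecutive lines $\ell_1,\ell_2,\ell_3$ with distinct directions $i,j,l$. Let $(x_i,x_l)$ be the fixed coordinates of $\ell_2$. Then $\ell_1$ has $l$-coordinate $x_l$, and $\ell_3$ has $i$-coordinate $x_i$.

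In the downward passage, let $\ell_1'$ be the first line in direction $i$, with $l$-coordinate $x_l'$. Let $\ell_3'$ be the first line in direction $l$, with $i$-coordinate $x_i'$. Then:

- the line in direction $j$ at $(x_i,x_l')$ meets both $\ell_3$ and $\ell_1'$;
- the line in direction $j$ at $(x_i',x_l)$ meets both $\ell_1$ and $\ell_3'$.

The weights of these two lines almost surely sum to at least $\alpha(x_i)+\beta(x_l)=c(\ell_2)$. Each of the four intersection points lies in $V_k$, and takes two coordinates from a line of one passage and the third from a line of the other. By (6) and independence, each has density at most $C/\gamma^2$.

*Step 4: conclusion.* In either dimension, suppose that all lines of both passages have weight at least $\delta$. The two passages are then joined through the above intersection points by lines of weight at least $\delta/2$. When two such lines meet at $x$, their values of $g$ differ by at most $C\sqrt{e(x)/\delta}$. By (7), $\mathbb E\,e(x)\le C/(\gamma m)$ at each intersection point.

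Combining this with (4), (5) and (6) yields
$$\gamma\le C\big(m^{-1/2}+\delta/\gamma+(\delta\gamma m)^{-1/2}\big).$$
Take $\delta$ to be a small multiple of $\gamma^2$. This gives $\gamma\le Cm^{-1/5}$, and (3) gives $t\ge m/(40\gamma)\ge cm^{6/5}$. $\square$

### 8.5 Proof of Theorem 4

*Part 1.* We first show that $\Phi\ge c\sigma$. Fix $A$, and put $X=Z+\sigma\zeta$ and $g(z)=\mathbb P(z+\sigma\zeta\in A)$. By (A2), $g$ is $(C/\sigma)$-Lipschitz. Conditioning on $Z$ and applying the Efron–Stein inequality gives
$$dQ(A)\ge\sum_i\mathbb E\operatorname{var}(\mathbf 1_A(X)\mid X_{-i},Z)\ge\mathbb E[g(1-g)(Z)].$$

Let $g_0=(3g-1)_+\wedge1$. Then $|g-g_0|\le2g(1-g)$ and $|\nabla g_0|\le(C/\sigma)g(1-g)$. Also $\mathbb E|\mathbf 1_A(X)-g(Z)|=2\,\mathbb E[g(1-g)(Z)]$. By (A1),
$$\min(\pi_\sigma(A),\pi_\sigma(A^c))\le\mathbb E|\mathbf 1_A(X)-\mathbb Eg_0(Z)|\le\frac C\sigma\,\mathbb E[g(1-g)(Z)].$$
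This proves the bound on $\Phi$.

Next we build a histogram. Let $q_i$ be the density of $\zeta_i$, and let $q_i^\delta(u)=\inf_{|u'-u|\le\delta}q_i(u')$. Bounded variation gives $\int q_i^\delta\ge1-C\delta$. On a grid of side $\sigma\delta$, the infimum of the target density over the cell of $x$ is at least
$$\mathbb E\prod_i\sigma^{-1}q_i^\delta\big((x_i-Z_i)/\sigma\big).$$
The histogram of these infima thus has mass at least $1-C\delta$.

Take $\delta=\sigma^3$, and keep only the cells meeting $[-1/\sigma,1/\sigma]^d$. By Chebyshev's inequality, we obtain $\eta=C\sigma^3$ and $N\le C\sigma^{-5d}$. Theorem 2 gives the required time, with error $O(\sigma\log^{14}(1/\sigma))$.

*Parts 2 and 3.* Let $f(x)=x_l$. Then $P_if=f$ for $i\ne l$, and by (A3),
$$\|f-P_lf\|_2^2\le\mathbb E(X_l-F(X_{-l}))^2\le C\sigma^2 .$$
Start the chain from $\pi_\sigma$, and put $v_t=\mathbb E(f(X_t)-f(X_0))^2$.

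For balanced weights, $v_1\le C\sigma^2$ because $\varpi_l\le1$. The triangle inequality gives $v_t\le Ct^2\sigma^2$.

For $P^*_\varpi$, again $v_1\le C\sigma^2$. This kernel is reversible [13, Proposition 1]. The spectral theorem and the inequality $1-u^t\le t(1-u)$ on $[-1,1]$ give $v_t\le Ct\sigma^2$.

For a fixed order $i_1,\dots,i_t$, iterate the identity
$$\|f-P_ig\|_2^2=\|f-P_if\|_2^2+\|P_i(f-g)\|_2^2 .$$
This gives $\|f-P_{i_1}\cdots P_{i_t}f\|_2^2\le Ct\sigma^2$, and hence $v_t\le C\sigma\sqrt t$. Averaging gives the same bound for random orders.

In each case $v_t\to0$ at the stated times. For any $\epsilon>0$, the event $\{|f(X_t)-f(X_0)|\le\epsilon\}$ therefore has probability tending to one. Under $\pi_\sigma\otimes\pi_\sigma$, its probability has upper limit at most $\mathbb P(|Z_l-Z_l'|\le\epsilon)$, where $Z'$ is an independent copy of $Z$. This tends to zero with $\epsilon$, because $Z_l$ has no atoms. $\square$

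## 9 Technical Lemmas

Lemmas 1–4 use the notation of Section 6. The first is a form of the max-flow min-cut theorem.

**Lemma 1.** *If $|\psi|\le1$ and $\nu\psi=0$, there are functions $j_i$ on $\mathsf S$ with $G_ij_i=0$, $\sum_ij_i=\psi$ and $|j_i|\le1/\phi$.*

*Proof.* For $f:\mathsf S\to\mathbb R$, apply the conductance bound to the level sets of $f$ and integrate over the level. This gives the middle inequality in
$$\frac2d\sum_i\|f-G_if\|_1\ge\frac1d\sum_i\iint|f(y)-f(y')|\,\nu(dy)G_i(y,dy')\ge\phi\iint|f(y)-f(y')|\,\nu(dy)\nu(dy')\ge\phi\|f-\nu f\|_1.$$

The sums $\sum_ij_i$ with $G_ij_i=0$ and $|j_i|\le1/\phi$ form a compact convex set. For a given $f$, the choice $j_i=(2\phi)^{-1}(I-G_i)\operatorname{sgn}(f-G_if)$ is admissible. Since $d\ge4$, it satisfies
$$\Big\langle\sum_ij_i,f\Big\rangle=\frac1{2\phi}\sum_i\|f-G_if\|_1\ge\|f-\nu f\|_1\ge\langle\psi,f\rangle.$$
No hyperplane separates $\psi$ from the convex set, so $\psi$ belongs to it. $\square$

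**Lemma 2.** *If $C_0$ is a sufficiently large absolute constant, the chain $(Y_t,B_t)$ with kernel $U$, started anywhere in $\mathsf S\times\mathsf R_k$ with $k\ge1$, satisfies*
$$\Big|\frac1s\sum_{t=1}^s\mathbb E\,\psi_k(Y_t)\Big|\le\frac12.$$

*Proof.* Integrals and norms are taken with respect to $\bar\nu$ conditioned on $\mathsf S\times\mathsf R_k$. Let $h_t$ be the density of $(Y_t,B_t)$, and let $\bar h_t(y)$ be its average over $b\in\mathsf R_k$.

*The digits are nearly uniform.* We have
$$h_t=\sum_i\bar G_i(u_ih_{t-1})=\sum_ic_ig_i,\qquad g_i=\bar G_i(u_ih_{t-1})/c_i,$$
where terms with $c_i=0$ are omitted. Since $\bar G_iu_i=c_i$, each $g_i$ is a weighted average of $h_{t-1}$. Jensen's inequality gives
$$\int h_{t-1}\log h_{t-1}\ge\sum_i\int c_ig_i\log g_i .$$
Let $\Delta_t=\int h_{t-1}\log h_{t-1}-\int h_t\log h_t$. Using $x\log x-x+1\ge(\sqrt x-1)^2$, we obtain
$$\Delta_t\ge\sum_i\int c_i\Big(g_i\log\frac{g_i}{h_t}-g_i+h_t\Big)\ge\sum_i\int c_i\big(\sqrt{g_i}-\sqrt{h_t}\big)^2 .$$

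Put
$$D_t(y)=\sum_{b\in\mathsf R_k}\ \sum_{i\le3:\,c_i(b)>0}\big(\sqrt{g_i}-\sqrt{h_t}\big)^2(y,b).$$
Positive values of $c_i$ are at least $\rho$, so $\int D_t\,d\nu\le24K\Delta_t/\rho$.

The set $\mathsf R_k$ is the union of the twelve digit lines that extend the edges of the cube $\{\pm k\}^3$. On such a line in direction $i$, the weight $c_i$ is positive and $g_i(y,\cdot)$ is constant. Any two points of $\mathsf R_k$ are joined by at most five lines. The oscillation of $\sqrt{h_t(y,\cdot)}$ is therefore at most $10\sqrt{D_t(y)}$. By the Cauchy–Schwarz inequality,
$$\|h_t-\bar h_t\|_1\le20\,(24K\Delta_t/\rho)^{1/2}.$$
The sum of the $\Delta_t$ is at most $\log(24K/\min\nu)\le CH$. Hence
$$\delta:=\frac1s\sum_{t=1}^s\|h_t-\bar h_t\|_1\le C\Big(\frac{KH}{\rho s}\Big)^{1/2}.\tag{8}$$

*The majority vote detects $\psi_k$.* On $\mathsf R_k$, let $v=1$ if at least two digits equal $k$, let $v=-1$ if at least two equal $-k$, and let $v=0$ otherwise. The function $v$ is constant on each digit line whose two fixed digits agree. It has mean zero on each line whose two fixed digits are opposite. On lines of the second kind, $u_i=\rho$, except that $u_2=\rho-\rho\psi_kv$ on $\mathsf T=\{(-k,k,k),(-k,-k,k)\}$. Consequently
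$$Uv-v=\rho\,(\psi_k\mathbf 1_{\mathsf T}-\theta),$$
where $\theta=2v$ on the six nonconstant triples in $\{\pm k\}^3$, and $\theta=0$ elsewhere.

The function $\theta$ is odd, so it has mean zero on $\mathsf R_k$. Take expectations and average over $t=1,\dots,s$. The left side telescopes to a quantity of modulus at most $2/s$. On the right side, replace $h_t$ by $\bar h_t$. This gives
$$\frac2{|\mathsf R_k|}\Big|\frac1s\sum_{t=1}^s\mathbb E\,\psi_k(Y_t)\Big|\le\frac2{\rho s}+3\delta .$$
The claim follows from (1), (8) and the definition of $s$. $\square$

The next proof is the cut-matching argument of [10], with the matchings replaced by runs of $U$.

**Lemma 3.** *The functions $\psi_1,\dots,\psi_K$ can be chosen so that the stationary chain with kernel $U$ satisfies, for every $f:\mathsf S\to\mathbb R$,*
$$\frac1s\sum_{t=1}^s\mathbb E\big(f(Y_t)-f(Y_0)\big)^2\ge\frac{\operatorname{var}_\nu f}{K^3}.$$

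*Proof.* Define a kernel $M_k$ on $\mathsf S$ as follows. Draw the digits uniformly from $\mathsf R_k$, run $U$ for a uniform number of steps in $\{1,\dots,s\}$, and return the cell. This kernel preserves $\nu$ and does not depend on the $\psi_{k'}$ with $k'\ne k$. For real or vector-valued $F$, put
$$\mathcal D_k(F)=\iint|F(y)-F(y')|^2\,\nu(dy)M_k(y,dy').$$

*One real function.* Let $f$ have median $a$. Take $\psi_k=1$ on $\{f>a\}$ and $\psi_k=-1$ on $\{f<a\}$. On $\{f=a\}$, give $\psi_k$ a value in $[-1,1]$ that makes its mean zero. By Lemma 2, every $M_k(y,\cdot)$ gives mass at least $1/4$ to each of $\{f\le a\}$ and $\{f\ge a\}$. Hence
$$\mathcal D_k(f)\ge\tfrac14\int(f-a)^2\,d\nu\ge\tfrac14\operatorname{var}_\nu f.$$

*One vector-valued function.* Let $F\ne0$ have mean zero. Put $f=\langle\xi,F\rangle$, with $\xi$ a standard Gaussian vector. By the Paley–Zygmund inequality, $\operatorname{var}_\nu f\ge\|F\|_2^2/2$ with probability at least $1/12$.

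Since $|\mathsf S|\le e^H/4$, a union bound shows that, except with probability at most $|\mathsf S|^2e^{-2H}\le1/16$,
$$|f(y)-f(y')|^2\le4H\,|F(y)-F(y')|^2\quad\text{for all }y,y'.$$
Some $\xi$ has both properties. For the corresponding $\psi_k$, we get $\mathcal D_k(F)\ge\|F\|_2^2/(32H)$. With $A_k=(I+M_k)/2$, Jensen's inequality gives
$$\|A_kF\|_2^2\le\|F\|_2^2-\tfrac14\mathcal D_k(F)\le\Big(1-\frac1{128H}\Big)\|F\|_2^2.$$

*All functions.* Let the coordinates of $F_0$ be an orthonormal basis of the mean-zero functions. Choose $\psi_k$ as above for $F_{k-1}$, or arbitrarily if $F_{k-1}=0$, and set $F_k=A_kF_{k-1}$. Then $\|F_K\|_2^2\le|\mathsf S|e^{-H}\le1/4$. Thus $A_K\cdots A_1$ has norm at most $1/2$ on mean-zero functions.

For such a function $f$, telescoping the product of contractions gives
$$\tfrac12\|f\|_2\le\|f-A_K\cdots A_1f\|_2\le\sum_k\|f-A_kf\|_2\le\tfrac12\sum_k\mathcal D_k(f)^{1/2}.$$
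Therefore $\operatorname{var}_\nu f\le K\sum_k\mathcal D_k(f)$. By (1), each set $\mathsf S\times\mathsf R_k$ has $\bar\nu$-mass at least $K^{-2}$, and the lemma follows. $\square$

**Lemma 4.** *With the choice of Lemma 3, every $f$ with $\bar\nu f=0$ satisfies*
$$\|W^{2s}f\|_2^2\le\Big(1-\frac1{453\,dK^3}\Big)\|f\|_2^2.$$

*Proof.* Put $f_t=W^tf$, and let $\bar f_t(y)$ be its average over all digits. Set
$$D=\|f\|_2^2-\|f_{2s}\|_2^2,\qquad e_t^2=\sum_i\|f_t-\bar G_if_t\|_2^2,\qquad\varepsilon^2=\frac1s\sum_{t<2s}e_t^2.$$

The variance under a mixture is at least the mixture of the variances, and every weight of $W$ is at least $r/d$. Hence $\|f_t\|_2^2-\|f_{t+1}\|_2^2\ge(r/d)e_t^2$. Summing over $t$ gives $\varepsilon^2\le2dD$.

By the Efron–Stein inequality for the three digits,
$$\|f_t-\bar f_t\|_2^2\le\sum_{i\le3}\|f_t-E_if_t\|_2^2\le e_t^2.\tag{9}$$

We next show that $\bar f_t$ changes slowly with $t$. Let $\mathbf 1_0$ be the indicator of $\mathsf S\times\mathsf R_0$. Multiplication by $\mathbf 1_0$ commutes with $\bar G_4$, and $U=\bar G_4$ on this set. Therefore
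$$\mathbf 1_0\bar G_4(f_{t+1}-f_t)=\frac rd\,\mathbf 1_0\bar G_4\sum_i(\bar G_if_t-f_t).$$
The right side has norm at most $re_t$, and $r\sum_{t<2s}e_t\le\varepsilon$.

Fix $t<s$ with $e_t\le\varepsilon$, and let $1\le u\le s$. By (9), $\|\bar f_n-\bar G_4f_n\|_2\le2e_n$ for all $n$. Since $\mathsf R_0$ contains at least half of the digit triples,
$$\|\bar f_{t+u}-\bar f_t\|_2\le\sqrt2\,\|\mathbf 1_0(\bar f_{t+u}-\bar f_t)\|_2\le\sqrt2\,(2e_{t+u}+2e_t+\varepsilon)\le3e_{t+u}+5\varepsilon.\tag{10}$$

Now let $(Y_n,B_n)$ be the stationary chain with kernel $W$. Since $f_{t+u}=W^uf_t$,
$$\mathbb E\big(f_t(Y_u,B_u)-f_{t+u}(Y_0,B_0)\big)^2=\|f_t\|_2^2-\|f_{t+u}\|_2^2\le D.$$
Combining this with (9) and (10) gives
$$\|\bar f_t(Y_u)-\bar f_t(Y_0)\|_2\le\sqrt D+6\varepsilon+4e_{t+u}.$$
The root mean square of the right side over $u=1,\dots,s$ is at most $\sqrt D+10\varepsilon\le15\sqrt{dD}$.

On the other hand, $W^u\ge(1-r)^uU^u\ge U^u/2$ entrywise. Lemma 3 thus bounds the mean square of the left side from below by $\|\bar f_t\|_2^2/(2K^3)$. We conclude that
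$$\|f\|_2^2\le D+e_t^2+\|\bar f_t\|_2^2\le D+2dD+450\,dK^3D\le453\,dK^3D.\qquad\square$$

The last lemma is a version of the standard pruning of sparse cuts.

**Lemma 5.** *In the setting of Theorem 2, suppose that $\eta\le\Phi/96$. There is a histogram $\tilde p\le p$ of mass at least $1-18\eta/\Phi$ whose cell distribution $\nu$ has conductance at least $\Phi/16$ and satisfies $\min\nu\ge\eta/N$.*

*Proof.* Delete the cells of mass less than $\eta/N$. This leaves a measure $\lambda\le\pi$ of mass at least $1-2\eta$.

For an axis-parallel line $\ell$, let $\lambda_\ell$ be the measure on $\ell$ obtained by restricting the density of $\lambda$. Put
$$\partial_\lambda(A)=\frac1d\int\min\big(\lambda_\ell(A),\lambda_\ell(A^c)\big)\,d\ell,$$
where the integral runs over lines in all $d$ directions. For a probability measure, $Q\le\partial\le2Q$. Also $\partial_\lambda\ge\partial_\pi-2\eta$. If $\lambda(A)\le2/3$, then $\pi(A^c)\ge1/4$, and so
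$$\partial_\lambda(A)\ge\Phi\lambda(A)/4-2\eta.$$

Call a union $A$ of positive cells *sparse* if $\lambda(A)\le2/3$ and $\partial_\lambda(A)\le\Phi\lambda(A)/8$. Every sparse set has mass at most $16\eta/\Phi\le1/6$. Let $R$ be a maximal sparse set, possibly empty, and let $\lambda'$ be the restriction of $\lambda$ to $R^c$.

Let $A$ be a nonempty union of remaining cells carrying at most half the mass of $\lambda'$. Then $\lambda(R\cup A)\le2/3$, and $R\cup A$ is not sparse. For nonnegative numbers, $\min(u+v,w)\le\min(u,v+w)+\min(v,w)$. Applying this on each line gives
$$\frac\Phi8\big(\lambda(R)+\lambda(A)\big)<\partial_\lambda(R\cup A)\le\partial_\lambda(R)+\partial_{\lambda'}(A).$$
Hence $\partial_{\lambda'}(A)\ge\Phi\lambda'(A)/8$. The density of $\lambda'$ has all the required properties. $\square$
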